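# THE MEMORY COST OF FORGETTING: AN EXACT LAW FOR ONE DELETION IN GAUSSIAN BILINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unlearning method that cannot reread the training sample must rely on what it stored beforehand. How does its accuracy depend on the number of stored bits? We answer this question for ridge-regularized bilinear regression with a $d\times d$ parameter, $n$ independent observations with standard Gaussian feature pairs, $n$ proportional to $d^2$, fixed regularization, and one uniformly chosen deletion. In this model, updates of nonzero sublinear rank are known to leave a relative squared error $\chi>0$, the same as a rescaled gradient step. We prove that this threshold binds every update, of any rank, computed from the deleted observation and $o(d^3)$ stored bits. More generally, with $b$ bits per feature coordinate, the least mean relative squared error after rescaling converges to $\chi(1-\kappa(b))/(1-\chi\kappa(b))$, where $\kappa$ is the least concave majorant of $(1-4^{-b})^4$. The lower bound covers arbitrary encoders and decoders, even when an oracle adds a correction of rank $o(d)$. With unrestricted computation, it is attained by quantizing a subsample and solving a ridge system with a larger penalty. Below about $1.686$ bits per coordinate, this scheme discards observations and keeps its precision fixed.

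## 1 INTRODUCTION

A deletion request may arrive long after training, when the training sample is no longer at hand. For a quadratic objective, the required parameter change is the inverse Hessian applied to the gradient of the deleted observation. A method must therefore decide in advance what to keep about the Hessian: its diagonal, Kronecker factors, a sketch, or some of the data.

Anonymous (2027) studied a related restriction in bilinear regression, where the predictor is $x^\top Wz$ and $W\in\mathbb R^{d\times d}$. For Gaussian features with $d^2/n\to\gamma$ and fixed regularization $\lambda$, that paper shows that the best update of rank $1\leqslant r=o(d)$ has relative squared error tending to an explicit constant $\chi(\gamma,\lambda)\in(0,1)$. A multiple of the deleted gradient already achieves this error.

Rank, however, is easy to obtain. A diagonal preconditioner turns a rank-one gradient into a full-rank matrix, and the rank law says nothing about such an update. We ask: *how far below $\chi$ can any update go, given the number of bits stored before the request?*

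There are three natural scales. The model has $d^2$ entries, the features have $2nd\asymp d^3$, and the Hessian has $d^4$. We show that the second scale is the relevant one and find the exact trade-off. Let $\mathcal E(s,r)$ be the least mean relative squared error for a uniformly chosen deletion when $s$ bits are stored and an oracle may rescale the update and add a matrix of rank $r$. In the same Gaussian model, with independent observations, $s/(2nd)\to b$ and $r=o(d)$, we prove

$$\mathcal E(s,r)\longrightarrow\frac{\chi\,(1-\kappa(b))}{1-\chi\,\kappa(b)},\qquad \kappa:=\text{least concave majorant of }b\mapsto(1-4^{-b})^4. \tag{1}$$

At $b=0$ the limit is $\chi$. Any fixed improvement over a gradient step thus needs order $d$ bits *per model parameter*. The function $\kappa$ depends on neither $\gamma$ nor $\lambda$, and neither does the optimal encoder that we construct.

The main work is the lower bound. An encoder may mix observations, favor some directions, or compress the inverse Hessian directly. We must show that none of these choices beats quantizing a subsample, even by a constant factor. Our tool is an approximate integration-by-parts formula for an *arbitrary* coupling of two standard Gaussian vectors, valid for polynomials with small first and second derivatives.

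## 2 RELATED WORK

The model, the constant $\chi$ and the rank law are due to Anonymous (2027). Their lower bound restricts the form of the update and allows complete knowledge of the data. Ours restricts that knowledge and allows any form. Section 4 states the facts we take from their paper.

Storage enters the definitions of unlearning of Sekhari et al. (2021) and Ghazi et al. (2023). Cherapanamjeri et al. (2025) bound it below by the eluder dimension, and Radić et al. (2026) bound the information that a model must retain to support deletion. For ridge regression with $p$ parameters, Bhattacharjee et al. (2026) give a worst-case $\Omega(p^2)$ bound for exact deletion.

The closest formulation is that of Al Ahsan et al. (2026). On worst-case quadratic and ridge families, they identify the coefficient $p(p+1)/2$ of $\log(1/\varepsilon)$ in the state size as the tolerance $\varepsilon$ vanishes. Xu (2026) gives memory rates, up to constant or logarithmic factors, for low-rank edits that protect earlier tasks. Hu et al. (2026) give sketch sizes for influence functions under random projection. These results do not determine the error at a fixed tolerance for the present distribution, where the memory scale is $p^{3/2}$. We know of no earlier exact memory–error curve for deletion in a proportional regime.

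Our proof borrows several ideas. Simplifying a measure by conditioning on a weak Gaussian observation comes from stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). Gradients of low complexity and Hessians of small Frobenius norm underlie mean-field approximations (Chatterjee and Dembo, 2016; Basak and Mukherjee, 2017; Eldan, 2018). Bounding matrix polynomials through flattenings goes back to Haagerup and Pisier (1993); see also Bandeira et al. (2025). Our resolvent expansion is a Hermite version of the expansion in Marchenko–Pastur orthogonal polynomials (Feldheim and Sodin, 2010). The construction uses a Gaussian test channel, time sharing (Cover and Thomas, 2006) and rejection sampling (Harsha et al., 2010). The new steps are the formula for arbitrary couplings (Lemma S3) and the tensor inequality that yields the fourth power (Lemma S5).

## 3 DELETION FROM A STORED STATE

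The sample consists of observations $(x_i,z_i,y_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, $1\leqslant i\leqslant n$. The fitted matrix $W_D$ minimizes
$$\frac1{2n}\sum_{i}(x_i^\top Wz_i-y_i)^2+\frac\lambda2\|W\|_{\rm F}^2 .$$
Deleting observation $i$ removes its term and leaves $n$ and $\lambda$ unchanged. Let $\Delta_i$ be the resulting change in the minimizer. Put $p:=d^2$, $\phi_i:=\mathrm{vec}(x_iz_i^\top)=z_i\otimes x_i$, $q_i:=\phi_i/\|\phi_i\|$ and $U_i:=\mathrm{mat}(q_i)$, where $\mathrm{mat}$ inverts $\mathrm{vec}$. Subtracting the two stationarity equations gives

$$\Delta_i=\frac{e_i\|\phi_i\|}{n}M_i,\qquad M_i:=\mathrm{mat}(R_{-i}q_i),\qquad R_{-i}:=\Big(\lambda I+\frac1n\sum_{j\ne i}\phi_j\phi_j^\top\Big)^{-1}, \tag{2}$$

where $e_i:=x_i^\top W_Dz_i-y_i$ is the fitted residual.

An *$s$-bit scheme* consists of two measurable maps, which may share a random seed independent of the sample. The encoder maps the whole sample to a state $\sigma\in\{0,1\}^s$. The decoder maps $(\sigma,i,x_i,z_i,y_i)$ to a matrix $B_i$. Neither is limited in computation. Any copy of the weights read by the decoder is part of $\sigma$. At $o(d)$ bits per weight, such a copy does not affect our limits.

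For $0\leqslant r\leqslant d$, define

$$\mathcal E(s,r):=\inf_{s\text{-bit schemes}}\ \frac1n\sum_{i=1}^n\mathbb E\left[\inf_{t\in\mathbb R,\ \mathrm{rank}(C)\leqslant r}\frac{\|tB_i+C-M_i\|_{\rm F}^2}{\|M_i\|_{\rm F}^2}\right]. \tag{3}$$

The inner infimum is taken by an oracle that knows the retrained model. It is unchanged if $M_i$ is replaced by $\Delta_i\ne0$. For independent isotropic test features, it is the squared prediction discrepancy from retraining divided by the squared effect of the deletion.

## 4 GAUSSIAN FEATURES AND TWO SCALAR FACTORS

**Assumption 1.** The observations are independent. In each of them, $x_i$ and $z_i$ are independent $\mathcal N(0,I_d)$ vectors, and the law of $y_i$ given $(x_i,z_i)$ is arbitrary. The regularization $\lambda>0$ is fixed, and $d^2/n\to\gamma\in(0,\infty)$.

Let $\beta$ be the unique solution in $(0,\min\{1,1/\gamma\})$ of the first equation below, and set

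$$\lambda=\frac{(1-\beta)(1-\gamma\beta)}{\beta},\qquad m:=\frac{\beta}{1-\gamma\beta},\qquad\chi:=\gamma\beta^2,\qquad m_2:=\frac{m^2}{1-\chi}. \tag{4}$$

These are the constants of Anonymous (2027), with $\beta=1-\lambda m$. Write $\|A\|_{(j)}^2$ for the sum of the $j$ largest squared singular values of $A$. Their equation (11) and Theorem 2 give, for each $i$ and $1\leqslant j=o(d)$,

$$\langle M_i,U_i\rangle\xrightarrow{\mathbb P}m,\qquad\|M_i\|_{\rm F}^2\xrightarrow{\mathbb P}m_2,\qquad\|M_i\|_{(j)}^2\xrightarrow{\mathbb P}m^2. \tag{5}$$

The inner infimum in (3) lies in $[0,1]$, and $\|M_i\|_{\rm F}\leqslant1/\lambda$. Replacing the denominator in (3) by $m_2$ therefore changes the mean by $o(1)$, uniformly over schemes.

The second factor depends only on the memory. The function $(1-4^{-b})^4$ is convex on $[0,1]$ and concave on $[1,\infty)$. Its tangent from the origin touches it at the positive root $b_*\approx1.686$ of $4^b=1+4b\log4$, where logarithms are natural. Hence

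$$\kappa(b)=\begin{cases}(b/b_*)(1-4^{-b_*})^4\approx0.395\,b,&0\leqslant b\leqslant b_*,\\[2pt](1-4^{-b})^4,&b\geqslant b_*.\end{cases} \tag{6}$$

## 5 EXACT MEMORY LAW AT FIXED REGULARIZATION

**Theorem 1** (Exact asymptotic error at a fixed number of bits per coordinate)**.** *Under Assumption 1, let $s_d/(2nd)\to b\in[0,\infty)$ and $0\leqslant r_d=o(d)$. Then*

$$\mathcal E(s_d,r_d)\longrightarrow1-\frac{1-\chi}{1-\chi\kappa(b)}=\frac{\chi(1-\kappa(b))}{1-\chi\kappa(b)}. \tag{7}$$

For $\gamma=1$ and $\lambda=1/2$, one has $\chi=1/4$, and (7) takes the following values.

| Bits per coordinate $b$ | 0 | 0.5 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|---|
| Limiting error | 0.250 | 0.211 | 0.168 | 0.070 | 0.020 | 0.005 |

The case $b=0$ covers every state made of $O(d^2)$ numbers with $o(d)$ bits each. Such a state can hold the weights, the Hessian diagonal and the K-FAC factors (Martens and Grosse, 2015) together. In this model, no use of them improves asymptotically on the update $B_i=U_i$.

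### 5.1 A SCHEME THAT ATTAINS THE LIMIT

For $b>0$, put $b_1:=\max\{b,b_*\}$, $\eta:=b/b_1$ and $\rho:=1-4^{-b_1}$, so that $\kappa(b)=\eta\rho^4$. The encoder keeps the first $n_1\sim\eta n$ feature pairs and quantizes them jointly at $b_1$ bits per coordinate. Let $\tilde\phi_j$ be the tensor product of the $j$th quantized pair. Set $\gamma_1:=\gamma/\eta$ and $\beta_1:=\eta\rho^2\beta$, and define $\lambda_1,m_1$ from $(\gamma_1,\beta_1)$ by (4). Then $\lambda_1>\lambda$. The decoder returns

$$B_i:=\frac m{m_1}\,\mathrm{mat}\Big[\Big(\lambda_1I+\frac1{n_1}\sum_{j\leqslant n_1,\,j\ne i}\tilde\phi_j\tilde\phi_j^\top\Big)^{-1}q_i\Big]. \tag{8}$$

**Proposition 2** (Quantized subsample)**.** *Under Assumption 1, if $s_d/(2nd)\to b\in(0,\infty)$, there is an $s_d$-bit quantizer such that, uniformly in $i$,*
$$\mathbb E\|B_i-M_i\|_{\rm F}^2\to m_2-\frac{m^2}{1-\chi\kappa(b)} .$$

Dividing by $m_2$ gives the upper bound in (7). For $b=0$, use $B_i=U_i$ and (5). The scheme needs no low-rank term, and the multiplier that converts $B_i$ into an estimate of $\Delta_i$ is the explicit one in (2). Appendix F gives the proof.

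### 5.2 WHY NO OTHER STATE DOES BETTER

Let $\bar M_i$ be the conditional mean of $M_i$ given the seed, the state and observation $i$.

**Proposition 3** (Predictable part of the correction)**.** *Under Assumption 1, every sequence of $s_d$-bit encoders with $s_d/(2nd)\to b\in[0,\infty)$ satisfies*
$$\limsup_{d\to\infty}\frac1n\sum_i\mathbb E\|\bar M_i\|_{\rm F}^2\leqslant\frac{m^2}{1-\chi\kappa(b)} .$$

Collect the features in a standard Gaussian vector $X\in\mathbb R^N$, $N=2nd$. The inverse Hessian is asymptotically a sum of Hermite polynomials in $X$ of degrees $4k$, whose normalized squared norms tend to $m^2\chi^k$ (Appendix A). We show that the state predicts at most a fraction $\kappa(b)^k$ of the $k$th term, and that the predictions of different terms are asymptotically orthogonal.

The squared norm of a conditional mean is a correlation between two draws $X,X'$ from the posterior. Each draw is standard Gaussian, but their coupling can be complicated. We reveal a few very noisy copies of both, at a cost of $o(N)$ in information. Because our polynomials have small second derivatives (Appendix B), these copies suffice to linearize the gradient of the correlation. We can then integrate by parts as if $(X,X')$ were jointly Gaussian (Appendix C).

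Each integration by parts produces a correlation matrix $\Theta$, and an entropy argument gives $N^{-1}\mathrm{tr}(\Theta^\top\Theta)^2\leqslant\kappa(b)+o_{\mathbb P}(1)$. An observation enters the Hessian through four feature vectors, so this fourth moment controls its contribution (Appendix D). Appendix E combines these steps and accounts for the oracle in (3).

### 5.3 THE MINIMUM MEMORY FOR A PRESCRIBED ERROR

For $0<\varepsilon<\chi$ and $r_d=o(d)$, let $s_\varepsilon$ be the least $s$ with $\mathcal E(s,r_d)\leqslant\varepsilon$. The error is nonincreasing in $s$, and its limit (7) is continuous and strictly decreasing in $b$. Under Assumption 1, therefore,

$$\frac{s_\varepsilon}{2nd}\longrightarrow\kappa^{-1}\Big(\frac{\chi-\varepsilon}{\chi(1-\varepsilon)}\Big). \tag{9}$$

When $\chi=1/4$, halving the error of the gradient step costs about $1.45$ bits per feature coordinate, and an error of $0.01$ costs about $3.51$.

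## 6 CONCLUSION

Under Assumption 1, the threshold $\chi$ limits every update computed from the deleted observation and $o(d^3)$ stored bits. Equation (9) gives the exact price of each fixed tolerance below it.

The result concerns the mean relative error for one deletion. It does not address distributional or privacy guarantees, and the absolute effect of a deletion may be small. Our optimal encoder searches an exponentially large codebook. We leave open the joint law for $b>0$ and oracle ranks proportional to $d$, and the case of non-Gaussian features.

## A HERMITE EXPANSION OF THE INVERSE HESSIAN

### A.1 NOTATION

In Appendices A–D, $n$ is any sample size with $p/n\to\gamma$. The features form a standard Gaussian vector $X$ in $\mathbb R^N=\mathbb R^n\otimes\mathbb R^2\otimes\mathbb R^d$, so $N\asymp d^3$. The three factors index the observation, the type ($x$ or $z$) and the coordinate.

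For random $p\times p$ matrices, put $\langle F,F'\rangle_2:=p^{-1}\mathbb E\,\mathrm{tr}(F^\top F')$, with norm $\|F\|_2$. Schatten norms are written $\|\cdot\|_{S_q}$, and $\tilde O$ hides constants and powers of $\log d$.

Let $\mathcal K$ be a Euclidean space and $f\in(\mathbb R^N)^{\otimes a}\otimes\mathcal K$. We call the $a$ copies of $\mathbb R^N$ *slots*, and write $f^\pi$ for $f$ with its slots permuted by $\pi$. The *Wick polynomial* of degree $a$ with coefficient $f$ is
$$F(x):=\mathbb E\,f(x+\mathrm iG,\dots,x+\mathrm iG),\qquad G\sim\mathcal N(0,I_N).$$
We use the following standard facts (Janson, 1997). Different degrees are orthogonal. At fixed degree, the $L^q$ norms of $\|F(X)\|$ are equivalent, with dimension-free constants. The gradient is a Wick polynomial of degree $a-1$, with $\mathbb E\|\nabla F(X)\|_{\rm F}^2=a\,\mathbb E\|F(X)\|^2$, and $\nabla^aF=\sum_\pi f^\pi$. Finally,

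$$\mathbb E\,F\big(cx+\sqrt{1-c^2}\,G\big)=c^aF(x),\qquad aF(x)=\nabla F(x)\,x-\nabla^2F(x)[I_N]. \tag{A.1}$$

Put $S:=n^{-1}\sum_i\phi_i\phi_i^\top$ and $R:=(\lambda I+S)^{-1}$. Removing $\ell$ observations changes $R$ by a matrix of rank at most $\ell$ and operator norm at most $1/\lambda$. Multiplying $S$ by $\theta\geqslant1$ changes $R$ by at most $(\theta-1)/\lambda$ in operator norm. Thus

$$\text{removing $o(n)$ observations, or rescaling $S$ by $1+o(1)$, changes $R$ by $o(1)$ in }\|\cdot\|_2. \tag{A.2}$$

### A.2 THE EXPANSION

Let $\xi_i:=x_ix_i^\top-I$, $\zeta_i:=z_iz_i^\top-I$ and $A_i:=\zeta_i\otimes\xi_i$. Define
$$H_0:=I,\qquad H_k:=n^{-k}\sum_{i_1,\dots,i_k\text{ distinct}}A_{i_1}\cdots A_{i_k},\qquad R^{(K)}:=m\sum_{k=0}^K(-\beta)^kH_k .$$
Each $H_k$ is a symmetric matrix and a Wick polynomial of degree $4k$.

**Lemma S1** (Expansion)**.** *For fixed $k$, $\|H_k\|_2^2\to\gamma^k$. For fixed $K\geqslant1$,*
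$$\limsup_d\|R-R^{(K)}\|_2^2\leqslant2\gamma m^2\lambda^{-2}\chi^K .$$

*Proof.* Suppose a matrix-valued function $\Gamma$ of $j$ observations has mean zero in each of them separately. Its values on different index sets are orthogonal, so

$$\Big\|\sum_{i_1,\dots,i_j\text{ distinct}}\Gamma(i_1,\dots,i_j)\Big\|_2^2\leqslant j!\,n^j\|\Gamma\|_2^2. \tag{A.3}$$

Since $\mathbb E\xi_i^2=(d+1)I$, multiplication by an independent $A_i$ multiplies $\|\cdot\|_2^2$ by $(d+1)^2$. In particular $\|H_k\|_2=O(1)$. We claim that, for $k\geqslant1$,

$$H_1H_k=H_{k+1}+\gamma H_k+\gamma H_{k-1}+o(1)\quad\text{in }\|\cdot\|_2. \tag{A.4}$$

Indeed, $H_1H_k-H_{k+1}=\sum_{l=1}^kn^{-k-1}\sum_{\rm distinct}A_{i_l}A_{i_1}\cdots A_{i_k}$. We treat each $l$ separately.

For $l=1$, the identity $\xi^2=(\|x\|^2-2)\xi+(\|x\|^2-1)I$ gives $\mathbb E\|\xi^2-d\xi\|_{\rm F}^2=O(d^3)$, while $\mathbb E\|d\xi\|_{\rm F}^2=O(d^4)$. Hence
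$$A_i^2=d^2A_i+(d+1)^2I+D_i,\qquad\mathbb ED_i=0,\qquad\|D_i\|_2^2=O(d^5).$$
The first two terms contribute $\gamma H_k+\gamma H_{k-1}+o(1)$. By (A.3), the contribution of $D_i$ has squared norm $O(n^{-k-2}d^5d^{2k-2})=O(1/d)$.

For $l\geqslant2$, let $C:=\xi_1\cdots\xi_{l-1}$. Then $\mathbb E\|C\|_{\rm F}^2=O(d^l)$, and integrating over $x_1$ first gives $\mathbb E(\mathrm{tr}\,C)^2=O(d^{l-1})$. With $x=x_l$,
$$\xi_lC\xi_l=(x^\top Cx)xx^\top-xx^\top C-Cxx^\top+C,\qquad\mathbb E_x[\xi_lC\xi_l]=C^\top+(\mathrm{tr}\,C)I .$$
Their mean squared Frobenius norms are $O(d^{l+2})$ and $O(d^l)$. The same bounds hold for $\zeta$. Thus $\Gamma:=A_lA_1\cdots A_k$ and its mean $\bar\Gamma$ over observation $l$ satisfy $\|\Gamma\|_2^2=O(d^{2k+2})$ and $\|\bar\Gamma\|_2^2=O(d^{2k-2})$. Apply (A.3) to $\Gamma-\bar\Gamma$ with $j=k$, and to $\bar\Gamma$ with $j=k-1$. Their contributions have squared norms $O(n^{-k-2}d^{2k+2})$ and $O(n^{-k-1}d^{2k-2})$. Both vanish, which proves (A.4).

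Now $\langle H_{k+1},H_1H_k\rangle_2=\langle H_1H_{k+1},H_k\rangle_2$. Orthogonality and (A.4) turn this into $\|H_{k+1}\|_2^2=\gamma\|H_k\|_2^2+o(1)$, which proves the first assertion.

Next, $S-I-H_1=\bar\zeta\otimes I+I\otimes\bar\xi$, where bars denote sample means. Its operator norm tends to zero in $L^4$ because $n/d\to\infty$ (Vershynin, 2018, Theorem 4.6.1). By equivalence of moments, its product with $H_k$ is $o(1)$ in $\|\cdot\|_2$. Equation (4) gives $m(\lambda+1-\gamma\beta)=1$ and $1-(\lambda+1+\gamma)\beta+\gamma\beta^2=0$. With (A.4), these identities yield
$$(\lambda I+S)R^{(K)}=I+m(-\beta)^K(H_{K+1}+\gamma\beta H_K)+o(1).$$
The middle term has limiting squared norm $m^2\chi^K\gamma(1+\chi)$. Multiply by $R$ and use $\|R\|_{\rm op}\leqslant1/\lambda$. □

## B THE COEFFICIENT TENSOR AND ITS DERIVATIVE BOUNDS

### B.1 A CHAIN OF SLOTS

Fix $k\geqslant1$. Arrange $4k$ slots in $k$ *groups*. Group $l$ consists of a left pair $\mathsf L_l$ and a right pair $\mathsf R_l$, and each pair has one slot of each type. The row index of a $p\times p$ matrix is a pair of $\mathbb R^d$ factors, one of each type, which we call $\mathsf R_0$. We call the column index $\mathsf L_{k+1}$. For $0\leqslant l\leqslant k$, two *edges* join the members of equal type in $\mathsf R_l$ and $\mathsf L_{l+1}$:
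$$\mathsf R_0=\!=[\mathsf L_1\ \mathsf R_1]=\!=[\mathsf L_2\ \mathsf R_2]=\!=\cdots=\!=[\mathsf L_k\ \mathsf R_k]=\!=\mathsf L_{k+1}.$$
Placing standard basis vectors on the observation, type and coordinate factors, define

$$f:=\frac1{d\,n^k}\bigotimes_{\rm groups}\Big(\sum_{i=1}^n\mathbf e_i^{\otimes4}\Big)\otimes\bigotimes_{\rm slots}\mathbf e_{\rm type}\otimes\bigotimes_{\rm edges}\Big(\sum_{\mu=1}^d\mathbf e_\mu\otimes\mathbf e_\mu\Big). \tag{B.1}$$

Let $f^\circ$ be obtained by setting to zero the entries in which two groups have the same observation index. Expanding the matrix products shows that $H_k/d$ is the Wick polynomial with coefficient $f^\circ$. Moreover,
$$0\leqslant f^\circ\leqslant f\text{ entrywise},\qquad\|f\|^2=(p/n)^k,\qquad\|f-f^\circ\|^2=O(1/n).$$

A *cut* $\Lambda$ is a set of slots, possibly together with the whole of $\mathsf R_0$. The *flattening* $f_\Lambda$ is $f$ viewed as a matrix, with the factors in $\Lambda$ on one side and all others on the other side. Suppose that $\Lambda$ splits $g$ groups and separates the ends of $e$ edges, and put $w(\Lambda):=2g+e$. By the product form (B.1),

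$$f_\Lambda\text{ has exactly }n^gd^e\asymp d^{w(\Lambda)}\text{ nonzero singular values, all equal.} \tag{B.2}$$

A single slot has $w=3$. A cut made of two or more slots, without $\mathsf R_0$, has $w\geqslant4$. This is immediate if $g\geqslant2$. If $g=0$, the leftmost and rightmost groups of $\Lambda$ supply four separated edges. If $g=1$ and $\Lambda$ lies in the split group, then $e=|\Lambda|\geqslant2$. Otherwise $\Lambda$ contains a full group on one side of the split group, and the outermost full group on that side supplies two separated edges.

### B.2 SMALL DERIVATIVES

View $\nabla F(x)$ and $\nabla^2F(x)$ as linear maps from $\mathbb R^N$ and $\mathbb R^N\otimes\mathbb R^N$ into $\mathcal K$, with Euclidean norms. We call a sequence of Wick polynomials of fixed degree *spread* if, in every $L^q$ with $q<\infty$,

$$\|F(X)\|=\tilde O(1),\qquad\|\nabla F(X)\|_{\rm op}=\tilde O(d^{-3/2}),\qquad\|\nabla^2F(X)\|_{\rm op}=\tilde O(d^{-2}). \tag{B.3}$$

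The first condition also gives $\|\nabla F(X)\|_{\rm F}=\tilde O(1)$.

**Lemma S2** (Derivative bounds)**.** *For $0\leqslant j\leqslant4k$, the polynomial $\nabla^jH_k/d$, with values in $(\mathbb R^N)^{\otimes j}\otimes\mathbb R^{p\times p}$, is spread.*

*Proof.* The case $k=0$ is trivial, and the first condition follows from Lemma S1. For the others, let $\Psi$ be a matrix-valued Wick polynomial of degree $u\geqslant1$ with coefficient $h$, whose dimensions are polynomial in $d$. Write $X=u^{-1/2}\sum_{l\leqslant u}X^{(l)}$ with independent standard Gaussian $X^{(l)}$. Given $X$, these have mean $X/\sqrt u$ and cross-covariances $-I/u$. Wick's formula gives
$$\mathbb E[h(X^{(1)},\dots,X^{(u)})\mid X]=u^{-u/2}\Psi(X).$$
By Jensen's inequality, it suffices to bound this multilinear form.

The noncommutative Khintchine inequality (Lust-Piquard, 1986) states that, for $q\geqslant2$ and independent standard Gaussian $g_\alpha$,
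$$\Big(\mathbb E\Big\|\sum_\alpha g_\alpha T_\alpha\Big\|_{S_q}^q\Big)^{1/q}\leqslant C\sqrt q\,\max\Big\{\big\|[T_1\ \cdots\ T_N]\big\|_{S_q},\ \big\|[T_1^\top\ \cdots\ T_N^\top]\big\|_{S_q}\Big\}.$$
Apply it to each $X^{(l)}$ in turn, with $q\asymp\log d$. It shows that $\|\Psi(X)\|_{\rm op}$ is $\tilde O$ of the largest operator norm among the flattenings obtained by assigning each slot of $h$ to the rows or the columns. This conclusion is trivial for $u=0$.

The two derivatives in (B.3) are sums of boundedly many such $\Psi$. Their flattenings are matrices $f^\circ_\Lambda$, where $\Lambda$ consists of at least one slot for the first derivative and at least two for the second. Entrywise domination and (B.2) give $\|f^\circ_\Lambda\|_{\rm op}\leqslant\|f_\Lambda\|_{\rm op}=O(d^{-w(\Lambda)/2})$. The bounds $w\geqslant3$ and $w\geqslant4$ finish the proof. □

## C ARBITRARY COUPLINGS OF TWO GAUSSIAN VECTORS

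### C.1 WEAK OBSERVATIONS

Let $(X,X')$ be any coupling of two standard Gaussian vectors in $\mathbb R^N$. All bounds in this appendix are uniform over the coupling. Fix an integer $K_0\geqslant1$, and put $c:=d^{-1/(4K_0)}$ and $\bar c:=\sqrt{1-c^2}$. With fresh independent standard Gaussian vectors $G_l,G_l'$, define
$$Y_l:=cX+\bar cG_l,\qquad Y'_l:=cX'+\bar cG'_l,\qquad\omega_j:=(Y_l,Y'_l)_{l\leqslant2j},\quad0\leqslant j\leqslant K_0 .$$
Each of the $4jN$ coordinates of $\omega_j$ has variance one. The mutual information therefore satisfies $I(X,X';\omega_j)\leqslant-2jN\log(1-c^2)=O(c^2N)$.

Fix $j\geqslant1$. Conditionally on $\omega_j$, let $\mu$ and $C$ be the mean and covariance of $X$, and let $D$ be the relative entropy of its law with respect to $\mathcal N(0,I_N)$. Define $C'$ and $D'$ likewise for $X'$, and let $Q:=\mathrm{Cov}(X,X'\mid\omega_j)$. Then $\mathbb E(D+D')=O(c^2N)$, so $C$ and $C'$ are almost surely invertible. The matrix
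$$\Theta_j:=C^{-1/2}QC'^{-1/2}$$
is an $\omega_j$-measurable contraction.

Gaussian laws maximize entropy at fixed covariance, and $t-1-\log t\geqslant(\sqrt t-1)^2$. Therefore
$$2D\geqslant\|\mu\|^2+\mathrm{tr}\,C-N-\log\det C\geqslant\|\mu\|^2+\|C^{1/2}-I\|_{\rm F}^2 .$$
Since $Q-\Theta_j=(C^{1/2}-I)\Theta_jC'^{1/2}+\Theta_j(C'^{1/2}-I)$, Cauchy–Schwarz gives

$$\mathbb E\|\mu\|^2=O(c^2N),\qquad\mathbb E\|Q-\Theta_j\|_{S_1}=O(cN). \tag{C.1}$$

### C.2 APPROXIMATE INTEGRATION BY PARTS

**Lemma S3** (Integration by parts for any coupling)**.** *Let $F,F'$ be spread, with values in the same space $\mathcal K$ and degrees $a\geqslant1$, $a'\geqslant0$, where $a+a'\leqslant K_0$. Let $1\leqslant j\leqslant K_0$, and let $T$ be an $\omega_{j-1}$-measurable contraction on $\mathcal K$. Then*
$$a\,\mathbb E\langle F(X),TF'(X')\rangle=\mathbb E\langle\nabla F(X),(\Theta_j\otimes T)\nabla F'(X')\rangle+\tilde O(\sqrt c\,).$$

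*Proof.* Put $\alpha:=a+a'$ and
$$v(x,x'):=\nabla F(x)^\top TF'(x')\in\mathbb R^N,\qquad Z(x,x'):=\nabla_{x'}v=\nabla F(x)^\top T\nabla F'(x').$$
Evaluate these at any pair of vectors that are each standard Gaussian. Hölder's inequality, (B.3) and $\|T\|_{\rm op}\leqslant1$ give, in every $L^q$,

$$\|v\|=\tilde O(d^{-3/2}),\quad\|Z\|_{\rm op}=\tilde O(d^{-3}),\quad\|\nabla_xv\|_{\rm F}+\|\nabla_xZ\|_{\rm F}+\|\nabla_{x'}Z\|_{\rm F}=\tilde O(d^{-2}). \tag{C.2}$$

For instance, $\|\nabla_xZ\|_{\rm F}\leqslant\|\nabla^2F\|_{\rm op}\|\nabla F'\|_{\rm F}$. No independence is needed, so (C.2) holds at $(X,X')$ and at each $(Y_l,Y'_l)$. Below, $v$ and $Z$ without arguments are evaluated at $(X,X')$.

Since $\|\nabla^2F[I_N]\|\leqslant\sqrt N\|\nabla^2F\|_{\rm op}$, the second identity in (A.1) gives
$$a\,\mathbb E\langle F(X),TF'(X')\rangle=\mathbb E\langle X,v\rangle+\tilde O(d^{-1/2}).$$
The main term on the right side of the lemma equals $\mathbb E\langle Z,\Theta_j\rangle$. It remains to compare this with $\mathbb E\langle X,v\rangle$.

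*Step 1: one weak observation estimates $Z$.* Condition on $(X,X',T)$ and let $l\in\{2j-1,2j\}$. By (A.1), the mean of $Z(Y_l,Y_l')$ is $c^{\alpha-2}Z$. This also holds for $a'=0$, when $Z$ vanishes identically. The Gaussian Poincaré inequality in $(G_l,G'_l)$ and (C.2) give

$$\mathbb E\|Z(Y_l,Y_l')-c^{\alpha-2}Z\|_{\rm F}^2=\tilde O(d^{-4}). \tag{C.3}$$

Let $Z_0$ be the Frobenius projection of $c^{2-\alpha}Z(Y_{2j-1},Y'_{2j-1})$ onto the convex set $\{A:\|A\|_{\rm op}\leqslant c^{-1/2}d^{-3}\}$. By (C.2) and Markov's inequality, the probability that $Z$ lies outside this set decays faster than every power of $d$. The projection is 1-Lipschitz, so

$$\|Z_0\|_{\rm op}\leqslant c^{-1/2}d^{-3},\qquad\big(\mathbb E\|Z_0-Z\|_{\rm F}^2\big)^{1/2}=\tilde O(c^{2-\alpha}d^{-2}). \tag{C.4}$$

*Step 2: a second observation linearizes $v$.* Drop the subscript $2j$ from $Y,Y',G,G'$. Given $(X,X',T)$, the vector
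$$v(Y,Y')-\bar c\,c^{\alpha-2}ZG'$$
has mean $c^{\alpha-1}v$. Its derivative in $G$ is $\bar c\,\nabla_xv(Y,Y')$, and its derivative in $G'$ is $\bar c\,(Z(Y,Y')-c^{\alpha-2}Z)$. By Poincaré, (C.2) and (C.3), it is within $\tilde O(d^{-2})$ of its mean in $L^2$.

The vector $G'$ is independent of $(Z,Z_0)$, so $\mathbb E\|(Z-Z_0)G'\|^2=\mathbb E\|Z-Z_0\|_{\rm F}^2$. Replace $Z$ by $Z_0$ using (C.4), substitute $\bar cG'=Y'-cX'$, and divide by $c^{\alpha-1}$. We obtain, in $L^2$,

$$v=Z_0X'+v_0+\tilde O(c^{1-\alpha}d^{-2}),\qquad v_0:=c^{1-\alpha}v(Y,Y')-c^{-1}Z_0Y'. \tag{C.5}$$

Both $Z_0$ and $v_0$ are $\omega_j$-measurable.

*Step 3: condition on $\omega_j$.* By (C.1) and (C.2), $\mathbb E\langle\mu,v\rangle=\tilde O(c)$. Also $\mathbb E\langle X-\mu,v_0\rangle=0$ and $\mathbb E\langle X-\mu,Z_0X'\rangle=\mathbb E\langle Z_0,Q\rangle$. Hence (C.5) gives
$$\mathbb E\langle X,v\rangle=\mathbb E\langle Z_0,Q\rangle+\tilde O\big(c+c^{1-\alpha}d^{-1/2}\big).$$
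Replacing $Q$ by $\Theta_j$ costs at most $\mathbb E\|Z_0\|_{\rm op}\|Q-\Theta_j\|_{S_1}=O(\sqrt c\,)$. Then replacing $Z_0$ by $Z$ costs $\tilde O(c^{2-\alpha}d^{-1/2})$, because $\|\Theta_j\|_{\rm F}\leqslant\sqrt N$. Finally, $c^{-\alpha}d^{-1/2}\leqslant d^{-1/4}\leqslant\sqrt c$. □

### C.3 THE MEMORY CONSTRAINT

**Lemma S4** (Fourth moment of the correlations)**.** *Suppose $X$ and $X'$ are conditionally independent given a variable $\sigma$ with at most $2^s$ values, where $s/N\to b$. Take the noise vectors independent of $(X,X',\sigma)$. Then, for $1\leqslant j\leqslant K_0$,*
$$N^{-1}\|\Theta_j\|_{S_4}^4\leqslant\kappa(b)+o_{\mathbb P}(1).$$

*Proof.* Work conditionally on a value of $\omega_j$. Each weak observation involves only one of $X$ and $X'$, so these remain independent given $\sigma$. Put
$$P:=\mathrm{Cov}\big(C^{-1/2}\mathbb E[X\mid\sigma]\big),\qquad P':=\mathrm{Cov}\big(C'^{-1/2}\mathbb E[X'\mid\sigma]\big).$$
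By the law of total covariance, $\Theta_j$ is the cross-covariance of these two vectors. Thus $\Theta_j=P^{1/2}VP'^{1/2}$ for a contraction $V$. Hölder's inequality for Schatten norms gives $\|\Theta_j\|_{S_4}^4\leqslant(\mathrm{tr}\,P^4\ \mathrm{tr}\,P'^4)^{1/2}$.

The mean of $\mathrm{Cov}(X\mid\sigma)$ is $C^{1/2}(I-P)C^{1/2}$. Write $h$ for differential entropy. The maximum-entropy bound and concavity of $\log\det$ give
$$h(X)-s\log2\leqslant h(X\mid\sigma)\leqslant\tfrac12\log\det(2\pi\mathrm e\,C)+\tfrac12\log\det(I-P).$$
The difference $\frac12\log\det(2\pi\mathrm e\,C)-h(X)$ is the relative entropy of $X$ with respect to the closest Gaussian law, so it is at most $D$. Writing the eigenvalues of $P$ as $1-4^{-t_l}$, we conclude that $\sum_lt_l\leqslant s+D/\log2$. Since $\kappa$ is concave and increasing,
$$\frac1N\mathrm{tr}\,P^4\leqslant\frac1N\sum_l\kappa(t_l)\leqslant\kappa\Big(\frac sN+\frac D{N\log2}\Big).$$
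The same holds for $P'$. Now use $\mathbb E(D+D')/N=O(c^2)$ and the continuity of $\kappa$. □

## D A FOURTH-POWER BOUND FOR THE COEFFICIENT TENSOR

Call a matrix $T\succeq0$ on $\mathbb R^d\otimes\mathbb R^d$ *admissible* if $\mathrm{tr}\,T=p$, $\|T\|_{\rm op}\leqslant(\log d)^3$, and both of its partial traces are at most $(1+d^{-1/4})\,d\,I_d$. We let $T$ act on the column index $\mathsf L_{k+1}$.

**Lemma S5** (Tensor bound)**.** *Fix $k\geqslant1$. Let $T$ be admissible, and let $\Theta_1,\dots,\Theta_{4k}$ be contractions on $\mathbb R^N$ with $N^{-1}\|\Theta_j\|_{S_4}^4\leqslant\theta\leqslant1$. Then, uniformly over these matrices,*
$$\frac1{(4k)!\,p}\big\langle\nabla^{4k}H_k,\ (\Theta_{4k}\otimes\cdots\otimes\Theta_1\otimes T)\,\nabla^{4k}H_k\big\rangle\leqslant(\gamma\theta)^k+o(1).$$

*Proof.* Replacing $f^\circ$ by $f$ costs $o(1)$. The left side then equals the average of $\sum_\pi\langle f,(\boldsymbol\Theta\otimes T)f^\pi\rangle$ over all assignments of the $\Theta_j$ to the slots, where $\boldsymbol\Theta$ is the resulting tensor product.

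For $0\leqslant l\leqslant k$, let $\pi_l$ exchange the two slots of $\mathsf R_l$ (if $l\geqslant1$) and the two slots of $\mathsf L_{l+1}$ (if $l<k$). These commuting involutions generate a group $\mathcal G$.

*Step 1: permutations outside $\mathcal G$ are negligible.* Suppose $\pi$ changes $w(\Lambda)$ for some cut. Then $f$ and $f^\pi$ have, across some cut, flattenings whose ranks differ by a factor of order at least $d$. The operator $\boldsymbol\Theta\otimes T$ is a tensor product across every cut. Use the nuclear norm for the flattening of smaller rank and the operator norm for the other. By (B.2),
$$|\langle f,(\boldsymbol\Theta\otimes T)f^\pi\rangle|\leqslant\|T\|_{\rm op}\|f\|^2\Big(\frac{\text{smaller rank}}{\text{larger rank}}\Big)^{1/2}=\tilde O(d^{-1/2}).$$

Suppose instead that $\pi$ preserves $w$ on all cuts. A cut that contains $\mathsf R_0$ and has $w=2$ satisfies $(g,e)=(0,2)$ or $(1,0)$. Since it excludes $\mathsf L_{k+1}$, such cuts are exactly the initial segments of $\mathsf R_0,\mathsf L_1,\mathsf R_1,\dots,\mathsf L_k,\mathsf R_k$. These have different sizes. So $\pi$ fixes each of them, and hence maps each pair to itself. For $1\leqslant l<k$, one slot of $\mathsf R_l$ and one of $\mathsf L_{l+1}$ form a cut with $w=4$ if an edge joins them, and $w=6$ otherwise. Thus $\pi$ exchanges the slots of both pairs or of neither, and $\pi\in\mathcal G$.

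*Step 2: one matrix per group.* The average of $\boldsymbol\Theta$ commutes with slot permutations. The remaining terms therefore equal the average of $\langle\tilde f,(\boldsymbol\Theta\otimes T)\tilde f\rangle$, where $\tilde f:=|\mathcal G|^{-1/2}\sum_{\pi\in\mathcal G}f^\pi$. Fix an assignment and split $\boldsymbol\Theta=\boldsymbol\Theta_{\mathsf L}\otimes\boldsymbol\Theta_{\mathsf R}$ between left and right slots. Omitting identity factors, Cauchy–Schwarz gives

$$\langle\tilde f,(\boldsymbol\Theta\otimes T)\tilde f\rangle^2\leqslant\langle\tilde f,(\boldsymbol\Theta_{\mathsf L}\boldsymbol\Theta_{\mathsf L}^\top\otimes T)\tilde f\rangle\ \langle\tilde f,(\boldsymbol\Theta_{\mathsf R}^\top\boldsymbol\Theta_{\mathsf R}\otimes T)\tilde f\rangle. \tag{D.1}$$

Consider the second factor. For positive semidefinite $A$ and $A'$, we have $0\preceq A\otimes A'\preceq\frac12(A^2\otimes I+I\otimes A'^2)$. Apply this on each pair $\mathsf R_l$, $1\leqslant l\leqslant k$. The factor is then at most an average of $2^k$ terms

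$$\langle\tilde f,(V_1\otimes\cdots\otimes V_k\otimes T)\tilde f\rangle, \tag{D.2}$$

where $V_l$ acts on one slot of $\mathsf R_l$ and equals some $(\Theta_j^\top\Theta_j)^2$. In particular $V_l\succeq0$ and $\mathrm{tr}\,V_l\leqslant\theta N$.

*Step 3: evaluation of (D.2).* If $\pi\ne\pi'$ lie in $\mathcal G$, then $f^\pi$ and $f^{\pi'}$ have opposite type vectors on both slots of some pair. At least one of these slots carries the identity, so the cross term vanishes.

In a diagonal term, the chosen slots lie in distinct groups and on distinct edges. The other slots of their groups carry the identity. So do the other ends of their edges, except the end in $\mathsf L_{k+1}$. By (B.1), each $V_l$ is thus averaged over the observation index and traced over the coordinate. For $V_k$, the trace is taken against a partial trace of $T$ divided by $d$. Admissibility gives
$$\langle f^\pi,(V_1\otimes\cdots\otimes V_k\otimes T)f^\pi\rangle\leqslant(1+d^{-1/4})\|f\|^2\prod_{l=1}^k\frac{\mathrm{tr}(V_l\Pi_l)}{nd},$$
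where $\Pi_l$ projects onto the type that $f^\pi$ places in the slot of $V_l$. For uniform $\pi\in\mathcal G$, these $k$ types are independent and uniform. Averaging replaces each factor by $\mathrm{tr}\,V_l/N$, so (D.2) is at most $(1+d^{-1/4})(p/n)^k\theta^k$.

The first factor in (D.1) obeys the same bound. There the chosen slots are left slots, and $T$ contributes only $\mathrm{tr}\,T/p=1$. □

## E PROOF OF THE LOWER BOUND

### E.1 PROOF OF PROPOSITION 3

The encoder has seen the deleted observation, so the direction $q_i$ is not independent of the state. We deal with this by revealing a batch of possible requests.

Fix any set $J$ of $L:=\lfloor n/\log d\rfloor$ indices. Let $\mathcal F$ be generated by the seed and the observations in $J$. Define $X$, $N$, $R$ and $H_k$ from the other $n-L$ observations. Then $X$ is independent of $\mathcal F$, and $s_d/N\to b$. Put
$$\bar R:=\mathbb E[R\mid\mathcal F,\sigma],\qquad T:=\frac pL\sum_{i\in J}q_iq_i^\top .$$
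For $i\in J$, the vector $q_i$ is independent of $(R_{-i},R)$, and $\mathbb Eq_iq_i^\top=I/p$. Hence $\mathbb E\|(R_{-i}-R)q_i\|^2=\|R_{-i}-R\|_2^2=o(1)$ by (A.2). Conditioning on more information increases the second moment of a conditional mean, so

$$\frac1L\sum_{i\in J}\mathbb E\|\bar M_i\|_{\rm F}^2\leqslant\frac1L\sum_{i\in J}\mathbb E\|\bar Rq_i\|^2+o(1)=\|\bar R\,T^{1/2}\|_2^2+o(1). \tag{E.1}$$

We next check that $T$ is admissible with probability tending to one. Consider a sum of independent positive semidefinite matrices of size $\ell$, each of norm at most $u$, whose mean is $I$. The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) bounds the probability that its norm exceeds $t>1$ by $\ell\,(\mathrm e^{t-1}t^{-t})^{1/u}$. Apply this to $T$ with $u=p/L=O(\log d)$ and $t=(\log d)^3$. Apply it also to each partial trace divided by $d$, with $u=d/L$ and $t=1+d^{-1/4}$. All three probabilities vanish.

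Since $\mathrm{tr}\,T=p$ and $\|\bar R\|_{\rm op}\leqslant1/\lambda$, the event that $T$ is not admissible contributes $o(1)$ to (E.1). Moreover $\mathbb ET=I$ and $T$ is independent of $X$. By Jensen's inequality, replacing $R$ by $R^{(K)}$ changes $\bar R\,T^{1/2}$ by at most $\|R-R^{(K)}\|_2$ in $\|\cdot\|_2$.

Now condition on $\mathcal F$, with $T$ admissible. Draw $X'$ from the conditional law of $X$ given $\sigma$, independently of $X$ given $\sigma$. Both vectors are standard Gaussian, and
$$\frac1p\,\mathbb E\big\|\mathbb E[R^{(K)}\mid\sigma]\,T^{1/2}\big\|_{\rm F}^2=m^2\sum_{k,k'\leqslant K}(-\beta)^{k+k'}\Omega_{kk'},\qquad\Omega_{kk'}:=\frac1p\,\mathbb E\langle H_k(X),H_{k'}(X')T\rangle .$$
The array $\Omega$ is symmetric and $\Omega_{00}=1$.

Take $K_0:=8K$. Apply Lemma S3 with $j=1$ to $H_k/d$, $H_{k'}/d$ and right multiplication by $T/(\log d)^3$. Apply it with $j=2$ to their gradients, and continue. Lemma S2 permits each application. The errors are negative powers of $d$, so they absorb the factor $(\log d)^3$.

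If $k>k'$, the second polynomial vanishes after $4k'+1$ steps, so $\Omega_{kk'}=o(1)$. If $k=k'\geqslant1$, then $4k$ steps give the expectation of the quantity in Lemma S5. Put $\theta:=\max_jN^{-1}\|\Theta_j\|_{S_4}^4\leqslant1$. Lemmas S5 and S4 yield
$$\Omega_{kk}\leqslant\gamma^k\,\mathbb E\theta^k+o(1)\leqslant(\gamma\kappa(b))^k+o(1).$$
These bounds are uniform over the conditioning and over $J$. Since $\gamma\beta^2=\chi$, we obtain
$$\|\bar R\,T^{1/2}\|_2\leqslant\Big(m^2\sum_{k\leqslant K}(\chi\kappa(b))^k\Big)^{1/2}+\|R-R^{(K)}\|_2+o(1).$$
Average (E.1) over all $J$. Let $d\to\infty$ and then $K\to\infty$, using Lemma S1. □

### E.2 THE ORACLE, AND THE LOWER BOUND IN THEOREM 1

Fix a scheme and write $r=r_d$. For each $i$, choose $(t,C)$ measurably, within $1/d$ of the inner infimum in (3) and no worse than $(0,0)$. Then $V_i:=tB_i+C$ satisfies $\|V_i\|_{\rm F}\leqslant2/\lambda$.

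Let $B_i^+$ be $B_i$ minus a best approximation of rank at most $r$. The distance from $tB_i$ to the matrices of rank at most $r$ is $|t|\|B_i^+\|_{\rm F}$, so this number is at most $\|V_i\|_{\rm F}$. Hence
$$V_i=tB_i^++C_i,\qquad\mathrm{rank}(C_i)\leqslant2r,\qquad\|C_i\|_{\rm F}\leqslant4/\lambda .$$
Append to the state the $n$ numbers $t\|B_i^+\|_{\rm F}$, rounded to multiples of $1/d$. This adds $O(n\log d)=o(nd)$ bits. The decoder can now compute $tB_i^+$ within $1/d$.

Define $\bar M_i$ for the enlarged state, and put $\Xi_i:=M_i-\bar M_i$. This residual is orthogonal in $L^2$ to everything the decoder can compute. Therefore

$$\mathbb E\|M_i-V_i\|_{\rm F}^2\geqslant\mathbb E\|\Xi_i\|_{\rm F}^2-2\,\mathbb E\langle\Xi_i,C_i\rangle-O(1/d)\geqslant\mathbb E\|\Xi_i\|_{\rm F}^2-\frac8\lambda\,\mathbb E\|\Xi_i\|_{(2r)}-O(1/d). \tag{E.2}$$

The decoder knows $U_i$, and $\|\cdot\|_{(2r)}$ is a seminorm. Jensen's inequality gives $\mathbb E\|\Xi_i\|_{(2r)}\leqslant2\,\mathbb E\|M_i-mU_i\|_{(2r)}$.

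Put $a_i:=\langle M_i,U_i\rangle$, and let $A$ have unit Frobenius norm and rank at most $2r$. The projection of $M_i$ onto the span of $U_i$ and $A$ has rank at most $2r+1$. Its squared norm is at least $a_i^2+\langle M_i-a_iU_i,A\rangle^2$. Maximizing over $A$ and using (5),
$$\|M_i-a_iU_i\|_{(2r)}^2\leqslant\|M_i\|_{(2r+1)}^2-a_i^2\xrightarrow{\mathbb P}0 .$$
Since $a_i\to m$ in probability and all these variables are bounded, $\mathbb E\|\Xi_i\|_{(2r)}\to0$ uniformly in $i$.

Finally, $\mathbb E\|\Xi_i\|_{\rm F}^2=\mathbb E\|M_i\|_{\rm F}^2-\mathbb E\|\bar M_i\|_{\rm F}^2$. Equations (5) and (E.2), with Proposition 3, give
$$\frac1n\sum_i\mathbb E\|M_i-V_i\|_{\rm F}^2\geqslant m_2-\frac{m^2}{1-\chi\kappa(b)}-o(1).$$
Dividing by $m_2=m^2/(1-\chi)$ proves the lower bound in (7). □

## F PROOF OF PROPOSITION 2

### F.1 THE QUANTIZER

Let $X_1\in\mathbb R^{N_1}$, $N_1:=2n_1d$, collect the first $n_1$ feature pairs. Consider the Gaussian channel
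$$\tilde X:=\sqrt\rho\,X_1+\sqrt{1-\rho}\,G .$$
Let $\iota(X_1,\cdot)$ be the logarithm of the conditional density of $\tilde X$ with respect to $\nu:=\mathcal N(0,I_{N_1})$. The variable $\iota(X_1,\tilde X)$ is a sum of $N_1$ independent, identically distributed terms with finite variance and mean $-\frac12\log(1-\rho)=b_1\log2$. With $u:=N_1b_1\log2+N_1^{2/3}$, Chebyshev's inequality gives $\mathbb P(\iota>u)\to0$.

The seed supplies $\lceil N_1\mathrm e^u\rceil$ independent codewords with law $\nu$. The encoder accepts each one independently with probability $\min\{1,\mathrm e^{\iota-u}\}$. It stores the index of the first accepted codeword, or the index $1$ if there is none. This takes $N_1b_1+O(N_1^{2/3})$ bits. Choose the largest $n_1\leqslant n$ for which the index fits in $s_d$ bits. Then $n_1/n\to\eta$.

Put $\alpha:=\int\min\{\mathrm e^\iota,\mathrm e^u\}\,\mathrm d\nu$. Then $\mathbb P(\iota\leqslant u\mid X_1)\leqslant\alpha\leqslant1$, so $\alpha\to1$ in probability. Given the sample, some codeword is accepted with probability at least $1-\mathrm e^{-N_1\alpha}$, and the accepted codeword has density $\min\{\mathrm e^\iota,\mathrm e^u\}/\alpha$. The stored codeword and $\tilde X$ can thus be coupled to agree with conditional probability at least $\alpha(1-\mathrm e^{-N_1\alpha})$.

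The matrices $B_i$ and $M_i$ are bounded in Frobenius norm. At a cost of $o(1)$, we may therefore take the quantized features to be $\tilde X$.

### F.2 THE ERROR

Define $R$ and $H_k$ from all $n$ observations. Define $\tilde R$ and $\tilde H_k$ from $\tilde X$, with sample size $n_1$ and regularization $\lambda_1$. The vector $\tilde X$ is standard Gaussian, $p/n_1\to\gamma_1$, and $0<\beta_1<\min\{1,1/\gamma_1\}$. Lemma S1 thus applies to $\tilde R$ with constants $m_1$ and $\beta_1$.

A term of $H_k$ that involves a discarded observation has conditional mean zero given $\tilde X$. For the other terms, (A.1) with $c=\sqrt\rho$ gives
$$\mathbb E[H_k\mid\tilde X]=(n_1/n)^k\rho^{2k}\tilde H_k .$$
Since $\beta_1=\eta\rho^2\beta$, it follows that $\mathbb E[R^{(K)}\mid\tilde X]=(m/m_1)\tilde R^{(K)}+o(1)$ in $\|\cdot\|_2$. Let $d\to\infty$ and then $K\to\infty$. Using $\gamma_1\beta_1^2=\chi\kappa(b)$, we obtain
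$$\Big\|\mathbb E[R\mid\tilde X]-\frac m{m_1}\tilde R\Big\|_2\to0,\qquad\big\|\mathbb E[R\mid\tilde X]\big\|_2^2\to\frac{m^2}{1-\chi\kappa(b)},\qquad\|R\|_2^2\to m_2 .$$

The vector $q_i$ is independent of the pair formed by $R_{-i}$ and the inverse in (8). Its isotropy, (A.2) and Pythagoras' theorem give, uniformly in $i$,
$$\mathbb E\|B_i-M_i\|_{\rm F}^2=\Big\|R-\frac m{m_1}\tilde R\Big\|_2^2+o(1)\longrightarrow m_2-\frac{m^2}{1-\chi\kappa(b)} .$$
This proves Proposition 2 and completes the proof of Theorem 1. □
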